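# Constant-Round Real-Time Peer-to-Peer Electricity Markets Under Weakly Dependent Fluctuations

Claude

*Autonomous unpublished manuscript*

**Abstract**—A real-time peer-to-peer (P2P) electricity market has time for only a few message exchanges per step. The usual regret analysis assumes that the optimal trades hardly move, although wind and load never stop moving them. We show that slow variation in time can be replaced by weak dependence across agents. We consider truthful producers and consumers with bounded capacities and convex costs of bounded slope, on any bipartite trading network, without resale, line limits or time coupling. Our mechanism uses $k+3$ communication rounds per step and lets producers learn with whom to negotiate. Power balance, cost recovery and budget balance hold exactly at every step. If the agents' characteristics have an unknown, time-invariant joint law with Gaussian concentration constant $K$, the long-run expected non-stationary regret per agent and step is $O(\log(Kk)/k)$. This rate depends neither on the network nor on the path variation, and it extends to hidden regimes and drifting laws. For fixed $K$, it is optimal up to the logarithm. Without weak dependence, or without memory of earlier steps, every fixed number of rounds loses a universal constant per agent on some network.

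**Index Terms**—Peer-to-peer electricity market, real-time market, non-stationary regret, partner selection, concentration of measure.

## NOMENCLATURE

**Functions.** $C_n$: cost. $\pi_n$: profit at a given price. $W,W^*$: welfare and optimal welfare. $\tilde R$: non-stationary regret.

**Numbers and Indexes.** $i,j,n$: producer, consumer, any agent. $N,T$: numbers of agents and time steps. $\Delta$: largest producer degree.

**Parameters.** $k$: iterations per step. $D$: partner draws per producer. $\rho$: probing probability. $K$: concentration constant. $M,J$: numbers of regimes and epochs.

**Sets and Vectors.** $\mathcal L$: links. $\omega_i$: neighbors of $i$. $\theta_t$: characteristics of all agents.

**Variables.** $x$: trades. $X,E$: volumes and injections. $p,q$: prices and quotes. $w$: partner weights.

Logarithms are natural.

## I. INTRODUCTION

In a P2P electricity market, participants agree on bilateral trades by exchanging messages. A forward market can let this negotiation converge. A real-time market cannot, and its designer needs to know how much welfare a short negotiation gives up, particularly as the market grows.

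Guo, Pinson, Chen, Yang and Yang [1] proposed to carry information from one negotiation to the next. They run one consensus ADMM iteration per step, followed by an iterative projection, and state a regret bound of order $N^2(1+P)\sqrt T$. Here $P$ bounds the total movement of each optimal trade. Under persistent random fluctuations, $P$ typically grows linearly in $T$, and the bound says nothing. Later works address equilibrium tracking [2], time-coupling constraints [3] and learned acceleration of the negotiation [4]. To our knowledge, they leave open whether a fixed number of rounds can be nearly efficient on every network when the optimum keeps moving.

There is a basic obstacle. Market clearing contains fractional matching, for which even a constant-factor approximation needs a number of rounds that grows with the degree [5]. The closest ways around this come from stochastic matching. When edges appear independently with known probabilities, a precomputed bounded-degree subgraph preserves almost all of the expected optimum [6], and polynomial degree suffices [7]. Independent vertex dropouts and arrivals are treated in [8], [9]. A local algorithm run on such a subgraph has a round bound free of the original degree, and fast distributed algorithms for the random-edge model are developed in [10]. These results use independence and a known law. In a P2P market, neighboring wind farms are correlated, the law is unknown and changes, and no operator collects the private costs.

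Our mechanism negotiates on a small random subnetwork and raises the weight of any unused link on which the buyer's quote exceeds the seller's. This makes such missed opportunities rare on each link. For general laws that is not enough, because the few links missed at a given step may be exactly those that matter. Our main technical result is that concentration of measure rules this out. The contributions, for the two-sided market of Section II, are as follows.

- We give a mechanism without an operator that uses $k+3$ rounds per step, including feasibility repair and payments. Its average communication per agent can be bounded independently of $N$.
- For an unknown mixture of $M$ laws that are each $K$-concentrated, its long-run regret per agent and step is $O(\log(KMk)/k)$. Dependence over time is arbitrary. The network affects only the cost of the learning phase.
- Every $R$-round mechanism can be made to lose $\Omega(1/R)$ per agent and step, even with independent agents. If either concentration or memory is dropped, the loss can be $1/5$ for every $R$, even on a known network.

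Several ingredients are borrowed. Sampling constraints and doubling the weights of violated ones is due to Clarkson [11]. Assadi [12] applied it to a fixed matching instance, with the union bound that we also use. We add fixed-share mixing [13]. The negotiation is an optimistic primal-dual method in the spirit of [14], and comparable static rates appear in [15]. The proof of our main lemma combines correlation rounding [16], [17] with an information-theoretic decoupling inequality [18]. Controlling pairwise correlations is also central to [7]. The constant lower bound adapts the cluster trees of [5], [19].

Section II describes the market and Section III the mechanism. Section IV states the results, Section V applies them, and Section VI concludes.

## II. REAL-TIME PEER-TO-PEER ELECTRICITY MARKET

### A. Peer-to-Peer Trading

The $N$ agents form a bipartite graph of producers and consumers with link set $\mathcal L$. Each producer has between $1$ and $\Delta$ neighbors. A link $e=ij$ carries a trade $x_e\ge0$ from $i$ to $j$, so reciprocity is built in. Agent $n$ has volume $X_n=\sum_{e\ni n}x_e$. Its injection is $E_n=X_n$ for a producer and $E_n=-X_n$ for a consumer. Trades are feasible at step $t$ if

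$$X_n\le \bar E_{n,t}\quad\text{for all } n. \tag{1}$$

We choose units so that capacities and marginal costs lie in $[0,1]$. Thus $0\le\bar E_{n,t}\le1$, and on the feasible injections the cost $C_{n,t}$ is convex, nondecreasing and 1-Lipschitz, with $C_{n,t}(0)=0$. For a consumer, $-C_{n,t}$ is its utility.

Agent $n$ privately observes $\theta_{n,t}=(\bar E_{n,t},C_{n,t})$ at the start of step $t$. We call $\theta_t=(\theta_{n,t})_n$ the *profile* and omit $t$ when possible. Define

$$\pi_n(p)=\max_{E\text{ feasible}}\{pE-C_n(E)\},\qquad p\in[0,1]. \tag{2}$$

This function is convex and 1-Lipschitz, with values in $[0,1]$. The distance between two profiles is

$$d(\theta,\theta')=\sum_n\max_{p\in[0,1]}|\pi_n(p)-\pi_n'(p)|. \tag{3}$$

For the quadratic costs $aE^2/2+bE$ of [1], each term is at most $|a-a'|/2+|b-b'|+|\bar E-\bar E'|$.

**Remark 1.** A prosumer can enter as one producer and one consumer. Its net injection is then feasible. Convexity gives $C(y-z)\le C(y)+C(-z)$ for $y,z\ge0$, so its true profit is at least the sum of the two virtual profits. The benchmark is the optimum of the split market, which does not model resale.

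### B. Social Welfare Maximization Problem

The benchmark at each step is the centralized optimum over all links:

$$W^*(\theta)=\max_{x\ge0,\ (1)}W(x;\theta),\qquad W(x;\theta)=-\sum_nC_n(E_n). \tag{4}$$

## III. REAL-TIME P2P ELECTRICITY MARKET MECHANISM

Fix integers $k\ge2$ and $D\ge1$ and a probability $\rho\in(0,1]$. Put

$$\gamma=\frac1{12},\qquad \delta=\frac{12\log(3D)}k,\qquad \alpha=\frac{\rho}{2D}.$$

Producer $i$ keeps a probability vector $(w_{ij})_{j\in\omega_i}$, initially uniform. These vectors are the mechanism's only memory.

### A. Partner Selection and Negotiation

Each producer draws $D$ neighbors independently from its weights and invites them. Only the drawn links trade. Set $u_e^0=1/D$ on these links, $p_i^0=1$ for producers and $p_j^0=0$ for consumers. Write $g_{ij}^l=p_j^l-p_i^l$. For $l=1,\dots,k$, compute

$$x_e^l=u_e^{l-1}\exp(\gamma g_e^{l-1}), \tag{5a}$$

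$$p_n^l=\arg\min_{p\in[0,1]}\Big\{\pi_n(p)-pE_n^l+\tfrac12(p-p_n^{l-1})^2\Big\}, \tag{5b}$$

$$u_e^l=u_e^{l-1}\exp(\gamma g_e^l). \tag{5c}$$

Here $E_n^l$ is the injection under $x^l$. Partners exchange only prices. Let $\bar x$ and $\bar p$ be the averages over $l=1,\dots,k$. Computing them takes $k-1$ exchanges.

### B. Projection and Settlement

Starting from $\bar x$, each producer above its capacity scales its trades down proportionally to meet it. Each consumer then does the same.

Next, every agent lists its trades in any order and adds them one at a time. Let $A_e$ be the resulting increase in the producer's cost at trade $e$, and $B_e$ the increase in the consumer's utility. If $B_e<A_e$, the trade is cancelled. Otherwise the consumer pays the producer $(A_e+B_e)/2$. The final trades are denoted by $\hat x$.

### C. Learning From Quotes

Agents form quotes on the grid $\mathcal Q=\{0,1/k,\dots,1\}$:

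$$q_i=\min\{1,\lceil k(\bar p_i+\delta)\rceil/k\},\qquad q_j=\lfloor k\bar p_j\rfloor/k. \tag{6}$$

Call a link $ij$ *crossed* if $q_j>q_i$. Producer $i$ probes each neighbor independently with probability $\rho$. It sets $z_{ij}=1$ if $ij$ is probed and crossed, and $z_{ij}=0$ otherwise. It then updates

$$w_{ij}\leftarrow(1-\alpha)\frac{w_{ij}(1+z_{ij})}{1+\sum_{m\in\omega_i}w_{im}z_{im}}+\frac{\alpha}{|\omega_i|}. \tag{7}$$

**Algorithm 1** (at each time step)

1. Draw and invite partners (one round).
2. Negotiate by (5) ($k-1$ rounds).
3. Project and settle, sending probes and replies alongside (three rounds).
4. Update the weights by (7).

A step takes $k+3$ rounds and transmits $O(kDN+\rho|\mathcal L|)$ scalars in expectation. With $\rho=\min\{1,D/\Delta\}$, this is $O(kD)$ per agent on average.

## IV. MARKET ANALYSIS

### A. Non-Stationary Regret Analysis

As in [1], we compare with the optimum of each step:

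$$\tilde R(T)=\sum_{t=1}^T\big[W^*(\theta_t)-W(\hat x_t;\theta_t)\big]. \tag{8}$$

For $K\ge1$, a random profile is *$K$-concentrated* if, for every real $s$ and every $f$ that is 1-Lipschitz with respect to (3),

$$\mathbb E\exp\big(s(f(\theta)-\mathbb Ef(\theta))\big)\le\exp(KNs^2/2). \tag{9}$$

By the bounded differences inequality [20], this holds whenever the agents form independent groups of size at most $K$. It does not require individual fluctuations to be small.

**Assumption 1.** There are reference profiles $\tilde\theta_t$, random regimes $r_t\in\{1,\dots,M\}$, and a fixed partition of the horizon into $J$ intervals, called epochs, such that:

- (a) The process $(\theta_t,\tilde\theta_t,r_t)_t$ is independent of the mechanism's random draws.
- (b) Given $r_t=r$, the profile $\tilde\theta_t$ has a $K$-concentrated law that depends only on $r$ and the epoch.
- (c) $\sum_t\mathbb E\,d(\theta_t,\tilde\theta_t)\le\zeta N$.

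The agents know none of these objects. The simplest case is that all $\theta_t$ share one $K$-concentrated law, with arbitrary dependence over time. Then $M=J=1$ and $\zeta=0$.

**Theorem 1.** *In the market of Section II, under Assumption 1 and with $D\ge KMk^6\log^2(k+1)$, Algorithm 1 satisfies*

$$\frac{\mathbb E\tilde R(T)}{N}\le\frac{24\log D}{k}\,T+\frac{6JD}{k\rho}\log\frac{2D\Delta}{\rho}+2\zeta. \tag{10}$$

*In particular, with the smallest such $D$, if $J=o(T)$ and $\zeta\le T/k$, then*

$$\limsup_{T\to\infty}\frac{\mathbb E\tilde R(T)}{NT}=O\!\left(\frac{\log(KMk)}k\right),$$

*with an absolute implied constant.*

*Proof.* See Appendix A. □

Thus $O(\epsilon^{-1}\log(2KM/\epsilon))$ rounds give a long-run loss of $\epsilon$ per agent and step on every network.

### B. Limits of Real-Time Mechanisms

An *$R$-round mechanism* outputs feasible trades, each of which depends on the current profile only through the agents within $R$ hops of its producer. It may also use the whole network, shared randomness and all past profiles. It is *memoryless* if it does not use past profiles.

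**Theorem 2.** *For every $R\ge1$, the following hold in the market of Section II.*

*(a) There are a network and an i.i.d. sequence of profiles with independent agents for which every $R$-round mechanism has $\mathbb E\tilde R(T)\ge NT/(8R+20)$.*

*(b) There are a network and an i.i.d. sequence of profiles with dependent agents for which every $R$-round mechanism has $\mathbb E\tilde R(T)\ge NT/5$.*

*(c) On the network of (b), for every $T$, each memoryless $R$-round mechanism has $\mathbb E\tilde R(T)\ge NT/5$ on some profile that is constant in time.*

*Parts (a) and (b) hold even if the mechanism knows the law.*

*Proof.* See Appendix B. □

By (a), a term linear in $T$ is unavoidable, and for fixed $K$ and $M$ the rate in Theorem 1 is optimal up to a factor $\log k$. By (b), no bound that tends to zero with the number of rounds holds for all laws and networks. By (c), past negotiations must be used, as [1] advocated.

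### C. Desirable Properties of Market Mechanism

1) *Market efficiency* holds approximately in the long run, as quantified by Theorem 1.

2) *Incentive compatibility* is not claimed. As in [1], agents are assumed to follow the protocol truthfully.

3) *Cost recovery* holds for every agent, step and realization, without Assumption 1 (Lemma 1 below).

4) *Revenue adequacy* holds with equality, since each payment goes from a consumer to a producer.

## V. CASE STUDIES

The following cases are analytical.

### A. Spatially Correlated Wind

Let each $\theta_{n,t}$ be a fixed 1-Lipschitz function of $G_{n,t}$. Let $G_t$ be Gaussian, with a fixed law and covariance eigenvalues at most $K$. A 1-Lipschitz function of $\theta_t$ is $\sqrt N$-Lipschitz in $G_t$ for the Euclidean norm, so Gaussian concentration [20] gives (9). It suffices that the absolute covariances in each row sum to at most $K$. The number of rounds then depends logarithmically on this sum, and not on the size of the market.

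### B. Market-Wide Weather

Let $\theta_t=\Psi(y_t,\nu_t)$, where $y_t\in[0,1]^h$, $h\ge1$, is an arbitrary unobserved weather process independent of the noise process $\nu_t$. Suppose that each agent's characteristics are 1-Lipschitz in $y$ for the maximum norm. Suppose also that, for fixed $y$, the law of $\Psi(y,\nu_t)$ is $K$-concentrated and independent of $t$. Rounding $y_t$ to the center of one of $k^h$ equal cells gives $M=k^h$, $J=1$ and $\zeta\le T/k$. The long-run loss is $O((h\log k+\log K)/k)$, however fast the weather changes.

### C. Drifting Characteristics

For a deterministic sequence, let $V=\sum_td(\theta_t,\theta_{t+1})/N$. Start a new epoch whenever the variation since the last start exceeds $N/k$, and use each epoch's first profile as its reference. Then $K=M=1$, $J\le1+kV$ and $\zeta\le T/k$. The long-run loss is $O(\log k/k)$ whenever $V=o(T)$.

## VI. CONCLUSION

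Under weak dependence across agents, a two-sided P2P market can learn to come arbitrarily close to optimal welfare per agent in a number of rounds that does not depend on the network. The optimal trades may keep moving indefinitely. Neither weak dependence nor memory can simply be dropped.

The result is asymptotic. The constants and the factor $k^6$ are far from practical, and we report no simulations. The logarithmic gap between Theorems 1 and 2(a) remains open, as do extensions to resale, line limits, time coupling and strategic agents.

## APPENDIX A
## PROOF OF THE REGRET UPPER BOUND

Extend each $C_n$ to $\mathbb R$ with slope $0$ to the left of its feasible interval and slope $1$ to the right. The extension is convex and equals $\max_{p\in[0,1]}\{pE-\pi_n(p)\}$. This defines $W$ for all $x\ge0$. With $\Phi(p;\theta)=\sum_n\pi_n(p_n)$,

$$W(x;\theta)=\min_{p\in[0,1]^N}L(x,p),\qquad L(x,p)=\Phi(p;\theta)+\sum_{ij}x_{ij}(p_j-p_i). \tag{11}$$

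Both $\Phi(p;\cdot)$ and $W(x;\cdot)$ are 1-Lipschitz for (3). Write $\kappa=\log(k+1)\ge1$.

**Lemma 1.** *Projection and settlement turn any $x\ge0$ into feasible trades, without enlarging the support or lowering $W$. Every agent's final profit is nonnegative.*

*Proof.* An overloaded producer saves $1$ per unit removed, while its consumers lose at most $1$. An overloaded consumer loses nothing, and its producers' costs do not rise. Hence projection does not lower $W$. Trades only decrease, so the result is feasible.

At this point $W=\sum_e(B_e-A_e)$. Cancellations reduce the volume that precedes each remaining trade in an agent's list. By convexity, that trade's incremental cost becomes at most $A_e$, and its incremental utility at least $B_e$. It therefore contributes at least $(B_e-A_e)/2\ge0$ to each party's profit. The final welfare is at least $\sum_e\max\{B_e-A_e,0\}$. □

Consequently, the optimal welfare on any fixed set of links is the maximum of $W(x;\theta)$ over all $x\ge0$ supported there. It is therefore 1-Lipschitz in $\theta$.

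**Lemma 2.** *At each step, no drawn link is crossed, and*

$$W(\hat x;\theta)\ge\Phi(q;\theta)-N(\delta+14/k).$$

*Proof.* If $X_n^l\ge2$, the strictly convex objective in (5b) is nonincreasing for a producer and nondecreasing for a consumer. Hence

$$X_n^l\ge2\ \Longrightarrow\ p_n^l=p_n^0. \tag{12}$$

If $p_n^l\ne p_n^{l-1}$, it follows that either $X_n^l<2$, or $l\ge2$ and $X_n^{l-1}<2$. Since $x_e^l/x_e^{l-1}=\exp(\gamma(2g_e^{l-1}-g_e^{l-2}))\le e^{1/4}$, both cases give $X_n^l<3$. Therefore

$$\sum_ex_e^l(g_e^l-g_e^{l-1})^2\le2\sum_nX_n^l(p_n^l-p_n^{l-1})^2\le6\|p^l-p^{l-1}\|^2. \tag{13}$$

Use $e^a\le1+a+a^2$ for $|a|\le1$ and $e^{-a}\ge1-a$ to obtain

$$u_e^l-u_e^{l-1}=x_e^l\big(e^{\gamma(g_e^l-g_e^{l-1})}-e^{-\gamma g_e^{l-1}}\big)\le\gamma x_e^lg_e^l+\gamma^2x_e^l(g_e^l-g_e^{l-1})^2.$$

Sum over $e$ and $l$. Since $u^k\ge0$ and $\sum_eu_e^0\le N$, (13) gives

$$\sum_l\Big(\sum_ex_e^lg_e^l+\tfrac12\|p^l-p^{l-1}\|^2\Big)\ge-12N. \tag{14}$$

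Strong convexity in (5b) gives, for every $p\in[0,1]^N$,

$$L(x^l,p^l)+\tfrac12\|p^l-p^{l-1}\|^2\le L(x^l,p)+\tfrac12\|p-p^{l-1}\|^2-\tfrac12\|p-p^l\|^2.$$

Sum over $l$ and use (14) and the convexity of $\Phi$. This yields $k\Phi(\bar p;\theta)-12N\le kL(\bar x,p)+N/2$. By (11), $W(\bar x;\theta)\ge\Phi(\bar p;\theta)-13N/k$. The welfare bound follows from Lemma 1 and $|q_n-\bar p_n|\le\delta+1/k$.

Finally, if $u_{ij}^l>u_{ij}^{l-1}$, then $p_i^l<1$. By (12), $x_{ij}^l<2$, and so $u_{ij}^l<2e^{1/6}<3$. Hence $u_{ij}^k\le3$. Since $u_{ij}^k=D^{-1}\exp(\gamma k(\bar p_j-\bar p_i))$, we get $\bar p_j\le\bar p_i+\delta$, and (6) gives $q_j\le q_i$. □

**Lemma 3.** *Let $\tau=\rho^{-1}\log(2D\Delta/\rho)$. Under Assumption 1(a), for every interval $I$ of time steps,*

$$\Lambda_I:=\sum_i\max_{j\in\omega_i}\sum_{t\in I}\Pr(q_{j,t}>q_{i,t})\le\frac{3N\kappa|I|}D+\frac32N\tau.$$

*Proof.* Condition on the weights at the start of step $t$. For $q\in\mathcal Q^N$, put $v_i(q)=\sum_jw_{ij}\mathbf 1\{q_j>q_i\}$ and $v(q)=\sum_iv_i(q)$. A fixed $q$ crosses no drawn link with probability $\prod_i(1-v_i(q))^D\le e^{-Dv(q)}$. By Lemma 2, the actual quotes $q_t$ cross no drawn link. Thus

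$$\mathbb E\,e^{Dv(q_t)}\le\sum_{q\in\mathcal Q^N}e^{Dv(q)}e^{-Dv(q)}=e^{N\kappa}.$$

Write $v_{i,t}=v_i(q_t)$. Jensen's inequality gives

$$\sum_i\mathbb Ev_{i,t}\le N\kappa/D. \tag{15}$$

From (7) and $\log(1-\alpha)\ge-2\alpha$,

$$\log\frac{w_{ij,t+1}}{w_{ij,t}}\ge z_{ij,t}\log2-\sum_mw_{im,t}z_{im,t}-2\alpha.$$

All weights lie in $[\alpha/\Delta,1]$, and the probes are independent of the current weights and quotes. Sum over $I$, take expectations and divide by $\rho$:

$$\log2\sum_{t\in I}\Pr(q_{j,t}>q_{i,t})\le\sum_{t\in I}\mathbb Ev_{i,t}+\frac{|I|}D+\tau.$$

Maximize over $j$, sum over $i$, and apply (15), $\kappa\ge1$ and $1/\log2<3/2$. □

The next lemma is the main step. Quotes that cross no link bound the optimum by weak duality. Under concentration, quotes that cross each link rarely do almost as well.

**Lemma 4.** *Let $\theta$ be $K$-concentrated, and let $q\in\mathcal Q^N$ be any random vector defined jointly with it. Put $\Lambda=\sum_i\max_{j\in\omega_i}\Pr(q_j>q_i)$. Then*

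$$\mathbb EW^*(\theta)\le\mathbb E\Phi(q;\theta)+\frac{4N}k+4K\kappa^2k^5\Lambda.$$

*Proof.* Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Set $\eta=K\kappa^2k^2$ and $\beta=1/(4K\kappa^2k^5)$.

*Step 1: Reveal a few quotes.* Choose a set $S$ of agents that minimizes $\sum_n\mathsf H(q_n\mid q_S)+\eta|S|$, and let $\xi=q_S$. Comparison with the empty set gives $\eta|S|\le N\kappa$. Comparison with $S\cup\{i\}$ gives $\sum_n\mathsf I(q_n;q_i\mid\xi)\le\eta$ for every $i$. Hence

$$\mathsf H(\xi)\le\kappa|S|\le\frac N{Kk^2},\qquad\sum_{ij\in\mathcal L}\mathsf I(q_i;q_j\mid\xi)\le\eta N. \tag{16}$$

For each value of $\xi$, let

$$\mathcal G_\xi=\{ij\in\mathcal L:\Pr(q_j>q_i\mid\xi)\le\beta\}.$$

Let $f_\xi(\theta)$ be the optimal welfare using only these links.

*Step 2: The quotes nearly bound $f_\xi$.* Given $\xi$, let $a_i$ be the smallest grid value with $\Pr(q_i\le a_i\mid\xi)\ge1/k$. Let $b_j$ be the largest with $\Pr(q_j\ge b_j\mid\xi)\ge1/k$. Call producer $i$ *atypical* if $q_i<a_i$, and consumer $j$ atypical if $q_j>b_j$. Each agent is atypical with conditional probability less than $1/k$. Put

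$$\mathcal F_\xi=\{ij\in\mathcal G_\xi:a_i<b_j\}.$$

For $ij\in\mathcal F_\xi$, the event $q_j>q_i$ has probability at least $1/k^2$ under the product of the two conditional marginals. Under the conditional joint law, it has probability at most $\beta\le1/(4k^2)$. For any event $A$, comparison with the Hellinger distance gives $\mathrm{KL}(P\|Q)\ge(\sqrt{P(A)}-\sqrt{Q(A)})^2$. So, given this value of $\xi$, the two quotes have mutual information at least $1/(4k^2)$. By (16),

$$\mathbb E|\mathcal F_\xi|\le4k^2\eta N=\frac N{\beta k}.$$

Every crossed link in $\mathcal G_\xi\setminus\mathcal F_\xi$ has an atypical endpoint. Apply (11) with $p=q$ to optimal feasible trades on $\mathcal G_\xi$. Volumes and price differences are at most $1$, so

$$f_\xi(\theta)\le\Phi(q;\theta)+\#\{\text{atypical agents}\}+\#\{\text{crossed links in }\mathcal F_\xi\}.$$

Taking expectations,

$$\mathbb Ef_\xi(\theta)\le\mathbb E\Phi(q;\theta)+\frac Nk+\beta\,\mathbb E|\mathcal F_\xi|\le\mathbb E\Phi(q;\theta)+\frac{2N}k. \tag{17}$$

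*Step 3: Replace the profile by a fresh one.* Let $\theta'$ have the law $\mu$ of $\theta$ and be independent of $\xi$. The Donsker–Varadhan inequality [20] states that $\mathbb E_P\varphi\le\mathrm{KL}(P\|\mu)+\log\mathbb E_\mu e^\varphi$ for bounded $\varphi$. Fix a value of $\xi$ and $s>0$. Apply the inequality to the conditional law of $\theta$, with $\varphi=s(\mathbb E_\mu f_\xi-f_\xi)$. The function $f_\xi$ is 1-Lipschitz, so (9) applies. Averaging over $\xi$ gives

$$s\big(\mathbb Ef_\xi(\theta')-\mathbb Ef_\xi(\theta)\big)\le\mathsf I(\theta;\xi)+\frac{KNs^2}2.$$

Use $\mathsf I(\theta;\xi)\le\mathsf H(\xi)$, (16) and $s=1/(Kk)$ to get

$$\mathbb Ef_\xi(\theta')\le\mathbb Ef_\xi(\theta)+\frac{3N}{2k}. \tag{18}$$

*Step 4: The fresh optimum rarely needs the removed links.* Let $x^*$ be the minimum-norm solution of (4) for $\theta'$. It is independent of $\xi$. Deleting its trades outside $\mathcal G_\xi$ lowers welfare by at most their total volume. By Markov's inequality, $\Pr(ij\notin\mathcal G_\xi)\le\Pr(q_j>q_i)/\beta$. Since $\sum_jx_{ij}^*\le1$,

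$$\mathbb EW^*(\theta')-\mathbb Ef_\xi(\theta')\le\sum_{ij}\mathbb E[x^*_{ij}]\frac{\Pr(q_j>q_i)}\beta\le\frac\Lambda\beta. \tag{19}$$

Combining (17)–(19) proves the lemma. □

*Proof of Theorem 1.* Fix an epoch $I$ and a regime $r$ with $T_r=\sum_{t\in I}\Pr(r_t=r)>0$. Draw $t$ uniformly from $I$ and condition on $r_t=r$. By Assumption 1(b), Lemma 4 applies to $(\tilde\theta_t,q_t)$, with $\Lambda\le\Lambda_I/T_r$. Multiply by $T_r$ and sum over regimes. Since $4KM\kappa^2k^5\le4D/k$, Lemma 3 gives

$$\sum_{t\in I}\mathbb E\big[W^*(\tilde\theta_t)-\Phi(q_t;\tilde\theta_t)\big]\le\frac{4N|I|+4D\Lambda_I}k\le\frac{(4+12\kappa)N|I|+6ND\tau}k.$$

Sum over epochs. Replacing $\tilde\theta_t$ by $\theta_t$ costs at most $2\zeta N$, because $W^*$ and $\Phi$ are 1-Lipschitz in the profile. Lemma 2 now yields

$$\frac{\mathbb E\tilde R(T)}N\le\frac{18+12\kappa+12\log(3D)}k\,T+\frac{6JD\tau}k+2\zeta.$$

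As $D\ge k^6\ge64$, we have $12\kappa\le4\log D$ and $18+12\log3\le8\log D$. This proves (10), and the long-run bound follows. □

## APPENDIX B
## PROOF OF THE REGRET LOWER BOUNDS

In all instances, capacities are $0$ or $1$, production is free, and consumers value energy at $1$. Welfare is then the traded volume.

In (a) and (b), past profiles are independent of the current one, and in (c) they are not used. Averaging over them and over the shared randomness turns each step of the mechanism into a deterministic feasible rule. Each of its trades depends only on the capacities within $R$ hops of the producer. It suffices to bound such rules.

### A. Independent Agents

Let $h=\lfloor R/2\rfloor+1$ and take a path $v_0,\dots,v_{4h}$ with producers at the even positions. The two ends have independent uniform capacities in $\{0,1\}$, and all other capacities are $1$. The trade $x$ on $v_{2h}v_{2h+1}$ does not depend on the ends.

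If exactly one end has capacity $1$, the optimal volume is $2h$. If it is the left end, the volumes to the left and right of the middle link are at most $h$ and $h-1$, so the loss is at least $1-x$. If it is the right end, both volumes are at most $h-x$, so the loss is at least $x$. Each case has probability $1/4$, so the expected loss is at least $1/4$. The path has at most $2R+5$ agents. Any number of independent disjoint copies proves (a).

### B. Dependent Agents and Memoryless Mechanisms

*Step 1: A tree of classes.* Let $m=R+1$ and $b=16(m+1)$. We build a rooted tree of vertex classes, each with a rank. The root has rank $0$, and classes of rank $m$ are leaves. A class of rank $r<m$ has ports $0,\dots,m$. Unless it is the root, one of these is its entry port and leads to its parent. Every other port $p$ leads to a child with rank $\max\{r+1,p\}$ and entry port $p+1$. An entry port thus exceeds the rank of its class by at most one.

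Give each vertex $b^{p+1}$ neighbors through port $p$, including the entry port. A child class is then $b$ times smaller than its parent. Disjoint complete bipartite graphs realize these degrees when the root size $n_0$ is a large power of $b$. The resulting graph is bipartite and has at most $n_0\sum_{l\ge1}((m+1)/b)^l=n_0/15$ non-root vertices.

Let views of depth at most $0$ be trivial. Let the depth-$l$ view of a vertex be the multiset of its neighbors' depth-$(l-1)$ views. A view depends only on the class and determines all shallower views. By induction on $l$, the depth-$l$ view of a non-root class is determined by its rank, its entry port and its parent's depth-$(l-1)$ view.

We claim that, for $0\le l\le m$, all classes of rank at most $m-l$ have the same depth-$l$ view. Assume this for smaller depths, and take such a class with $l\ge1$. It has all $m+1$ ports.

- A port $p\le m-l+1$ leads to a class of rank at most $m-l+1$, whose depth-$(l-1)$ view is the common one.
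- A port $p>m-l+1$ is not the entry port. It leads to a child of rank $p$ with entry port $p+1$. That child's depth-$(l-1)$ view is determined by $p$ and the common depth-$(l-2)$ view.

This proves the claim. In particular, the root and its port-0 child have equal depth-$R$ views.

*Step 2: A hidden perfect matching.* Take two copies of the graph and join each vertex to its copy by a *twin edge*. The result is bipartite. Each vertex gains one neighbor of its own class, so equal views stay equal.

Pass to a finite covering graph $Q$ of girth greater than $2R+1$. To obtain one, replace each vertex $v$ by the pairs $(v,A)$, with $A$ a set of edges, and let $e=vu$ join $(v,A)$ to $(u,A\triangle\{e\})$. This at least doubles the girth and can be repeated. Views and class proportions are preserved, and we rescale $n_0$ accordingly. The twin edges form a perfect matching of $Q$. Write $V$ for its vertex set and call its sides left and right.

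The radius-$R$ ball around a vertex $v$ is a tree. By induction on depth, its branch through a neighbor $u$ is determined by the depth-$R$ views of $u$ and $v$. For $v$ in a root class, automorphisms of this ball fixing $v$ therefore map the twin edge to each of the $b$ port-0 edges.

Call a fractional matching of $Q$ *symmetric* if it is constant on these $b+1$ edges at every left root vertex. It then puts at most $1/(b+1)$ on each twin edge between root vertices. Every other edge has a non-root endpoint. So its total weight is at most

$$\frac{n_0}{b+1}+\frac{2n_0}{15}\le\frac{n_0}6\le\frac{|V|}{12}. \tag{20}$$

*Step 3: Making knowledge of the network useless.* A coloring $\chi$ is a bijection from the edges of $Q$ to a fixed set of colors. A *state* is a triple $z=(\chi,v,a)$ with $v\in V$ and $a\in\{0,1\}$. It is *active* if $a=1$. For each color $c$, define an involution $\sigma_c$ on states. If $v$ lies on the edge of color $c$, then $\sigma_c$ moves $v$ across that edge. Otherwise it flips $a$.

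Let $\mathcal Z_0$ contain the active left states and the inactive right states, and let $\mathcal Z_1$ contain the rest. Every $\sigma_c$ exchanges these two sets, and half of each set is active.

Fix an index set $\Theta$ of size $|\mathcal Z_0|$. The producers are all bijections $g:\Theta\to\mathcal Z_0$, and the consumers are all bijections $\Theta\to\mathcal Z_1$. Link $g$ to $\sigma_c\circ g$ for each color $c$. In profile $s\in\Theta$, agent $g$ has capacity $1$ exactly when $g(s)$ is active. Half of the agents are active. Match an active $g$ with $g(s)=(\chi,v,1)$ along the color of the twin edge at $v$. This pairs all active agents, so $W^*=N/4$ in every profile.

Let $x_{g,c}(s)$ be the trades of a rule. For $z\in\mathcal Z_0$, define

$$y(z,c)=\operatorname*{avg}_{\text{producers }g}x_{g,c}(g^{-1}(z)).$$

The producers' constraints give $\sum_cy(z,c)\le\mathbf 1\{z\text{ active}\}$. Substituting $g'=\sigma_c\circ g$, the consumers' constraints give $\sum_cy(\sigma_cz',c)\le\mathbf 1\{z'\text{ active}\}$ for $z'\in\mathcal Z_1$. Thus $y(z,c)=0$ unless $z=(\chi,v,1)$ and $c$ colors an edge at $v$. Moreover,

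$$\bar y_{vu}=\operatorname*{avg}_\chi\,y\big((\chi,v,1),\chi(vu)\big),\qquad v\text{ left},$$

is a fractional matching of $Q$.

By locality, $y(z,c)$ depends only on $c$ and on which of the states $\sigma_{c_l}\cdots\sigma_{c_1}z$, $l\le R$, are active. For $z=(\chi,v,1)$, this pattern depends only on the isomorphism type of the colored radius-$R$ ball rooted at $v$. An automorphism of that ball extends to a permutation of the edges of $Q$, which preserves the uniform law of $\chi$. Hence $\bar y$ is symmetric. For uniform $s$, (20) bounds the expected traded volume:

$$\frac N2\cdot\frac1{|\mathcal Z_0|}\sum_{z,c}y(z,c)=\frac N{2|V|}\sum_{vu}\bar y_{vu}\le\frac N{24}.$$

The expected loss is at least $N/4-N/24>N/5$. Drawing $s$ afresh at each step proves (b). For (c), draw $s$ once and keep it. A memoryless mechanism loses at least $N/5$ in expectation at every step, so some fixed $s$ gives expected regret at least $NT/5$. □
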